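# Exact model checks for partially parametric single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Checks for nonlinear regression are calibrated by resampling schemes that are valid only asymptotically. Linear regression with i.i.d. errors, in contrast, has tests whose null rejection probability equals the nominal level exactly. We determine when such tests exist for partially linear single-index models with a real-analytic link and unknown error and covariate densities. First, a model satisfying a mild independence property is shown to have the same exact tests as the linear model it spans. Second, the links are classified completely. A non-trivial exact test exists if and only if the link is a polynomial, or the linear part is absent and the link belongs to an explicit family that contains the arctangent. For the exponential, logistic and probit links, every unbiased test and every exchangeable Monte Carlo test is therefore powerless at every sample size. Third, when the index covariates are conditionally normal, the dimension reduction structure can be checked exactly whatever the link. The resulting sign-flip test of the partial structural dimension is omnibus and has root-$n$ local power.

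## 1 Introduction

Let $Y$ be a response and $Z=(X,W)\in\mathbb R^{p_1+p_2}$ a covariate vector, with $p_1\ge1$ and $p_2\ge0$. The partially parametric single-index model is
$$Y=G(\beta^\top X,W,\theta)+\epsilon, \tag{1.1}$$
where $G$ is known, $(\beta,\theta)$ is unknown, and the error $\epsilon$ is independent of $Z$ with an unknown law. Its leading case is the partially linear form
$$Y=G(\beta^\top X)+\theta^\top W+\epsilon. \tag{1.2}$$

The null distribution of a lack-of-fit statistic for these models usually has to be simulated. Stute et al. (1998) used the wild bootstrap. Zhu, Guo and Zhu (2015) extended the adaptive-to-model approach of Guo et al. (2016) to (1.1). They designed a Monte Carlo procedure that exploits the single index in order to come as near as possible to the true null distribution. Tan and Zhu (2019) later allowed a diverging dimension, and Li et al. (2023) improved the local power. All these guarantees are asymptotic. The natural end point of the programme is a test whose null rejection probability *equals* $\alpha$. We ask whether this end point can be reached.

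In some problems it can. The Monte Carlo tests of Zhu and Neuhaus (2000) are exact for hypotheses defined by a symmetry. Lei and Bickel (2021) obtained an exact test for linear regression with exchangeable errors. For other models, Barber and Janson (2022) observed that sampling conditionally on a sufficient statistic is often powerless, and they developed an approximate substitute. Conservative finite-sample tests can be obtained by maximising over the nuisance parameter (Dufour, 2006). None of this work says whether an exact test of (1.1) exists.

The closest existence results concern other settings. Wijsman (1958) and Linnik (1968) studied similar tests in exponential families with constrained parameters. Messig and Strawderman (1993) and Mattner (1996) found parametric models in which the whole sample, or its order statistic, is complete. Dutz and Zhang (2026) characterised one-sample hypotheses that admit randomisation tests. The impossibility theorems of Bahadur and Savage (1956) and Shah and Peters (2020) concern hypotheses so large that no valid test has power. Model (1.1) is different: its regression function has finitely many parameters, and it has consistent tests.

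Call $G$ **circular** if
$$\sum_{l=1}^J P_l(u)\,e^{ia_lG(u)}\equiv0 \tag{1.3}$$
for some distinct real numbers $a_l$ and some non-zero complex polynomials $P_l$. The arctangent is circular, because $(1-iu)e^{i\arctan u}=(1+iu)e^{-i\arctan u}$. No non-constant meromorphic function is circular. Our main result is the following.

> For model (1.2) with a non-constant real-analytic link, a non-trivial exact test exists at some sample size if and only if $G$ is a polynomial, or $W$ is absent and $G$ is circular.

In the polynomial case, exact tests cannot see the index structure: they test only the linear span of the model. In all remaining cases outside the circular family, an exact test has power $\alpha$ against every alternative, however distant. This rules out every exchangeable resampling scheme, whatever its statistic. It also rules out informative exact confidence sets for $\theta$ when $G$ is neither polynomial nor circular.

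The picture changes under the normal design that is customary in sufficient dimension reduction. There we construct an exact omnibus test of the dimension of the partial central subspace of Chiaromonte et al. (2002). The covariate $W$ may be continuous and correlated with $X$. The test also detects local alternatives in directions orthogonal to $\beta$, which Zhu, Guo and Zhu (2015, Section 6) identified as the weak point of their procedure.

Section 2 reduces the existence question to the linear independence of exponentials. Section 3 contains the classification and its consequences for power. The exact Monte Carlo test is given in Section 4, examples in Section 5, and a discussion in Section 6. Proofs are in the Appendix.

## 2 Exact tests and the linear span of a model

### 2.1 A brief review of exact tests

Let $\{\mu_\vartheta\}$ be a family of Borel regression functions, with $\mu_\vartheta(z)$ continuous in a Euclidean parameter $\vartheta$. We observe $n$ independent copies of $(Z,Y)$. The null hypothesis is
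$$H_0:\quad Y=\mu_\vartheta(Z)+\epsilon\quad\text{for some }\vartheta,$$
where $Z$ has an unknown Lebesgue density, and $\epsilon$ is independent of $Z$ and has an unknown density with mean zero.

A test is a Borel function $\phi$ of the sample with values in $[0,1]$. It gives the probability of rejection, so any Monte Carlo randomisation is included. Fix $\alpha\in(0,1)$.

- The test is **exact**, or similar, if $E\phi=\alpha$ under every law in $H_0$.
- The test is **trivial** if $E\phi=\alpha$ under every law of $(Z,Y)$ that has a density.

The expectation $E\phi$ is continuous in total variation, and densities with mean zero are $L^1$-dense among all densities. Hence an exact test is exact for every error density, and an intercept is always implicit. For the same reason, nothing changes if the error and covariate laws are restricted to finite normal mixtures.

### 2.2 Reduction to the linear span

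For a design $z=(z_1,\dots,z_n)$, write $g(z)=(g(z_1),\dots,g(z_n))$ and $M_z=\{\mu_\vartheta(z)\}\subset\mathbb R^n$.

Call a set $M\subset\mathbb R^n$ **free** if the functions $e^{i\langle\eta_1,\cdot\rangle},\dots,e^{i\langle\eta_r,\cdot\rangle}$ are linearly independent on $M$ whenever none of the differences $\langle\eta_l-\eta_h,\cdot\rangle$, $l\ne h$, is constant on $M$. Call it **totally free** if they are independent for all distinct $\eta_1,\dots,\eta_r\in\mathbb R^n$. Equivalently, $M$ is free and its affine hull is $\mathbb R^n$.

**Theorem 2.1.**

(i) *If $M_z$ is free for almost every $z$, then every exact test remains exact when the family $\{\mu_\vartheta\}$ is enlarged to its affine hull.*

(ii) *If $M_z$ is totally free for almost every $z$, then every exact test is trivial.*

*It suffices that the assumption holds for almost every $(x_1,\dots,x_n)$, given almost every $(w_1,\dots,w_n)$.*

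**Remark 2.1.** Part (ii) says that the unordered sample is a boundedly complete statistic. The proof adapts Wiener's localisation argument and Ditkin's property of subspaces (see Rudin, 1962). Wiener's theorem has long been used for bounded completeness of location families (see Mattner, 1993). Here the unknown error law couples the $n!$ permutations of each frequency.

## 3 A classification of the links and its consequences

### 3.1 The partially linear single-index model

Let $\beta$ and $\theta$ range over non-empty open sets.

**Theorem 3.1.** *Consider model (1.2), with $G$ non-constant and real-analytic on $\mathbb R$.*

(i) *Suppose that $G$ is not a polynomial, and that either $p_2\ge1$ or $G$ is not circular. Then, for every $n$, every exact test is trivial.*

(ii) *Suppose that $G$ is a polynomial. Consider the linear model whose regressors are a constant, $W$, and all monomials in $X$ of the degrees that occur in $G$. For every $n$, the two models have the same exact tests. Non-trivial ones exist for all large $n$.*

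(iii) *Suppose that $p_2=0$ and that (1.3) holds with polynomials of degree at most $D$. Then there are exact tests whose power tends to one against every model $Y=g(X)+\epsilon$ with the following two properties. The variables $X^\gamma e^{ia_lg(X)}$, $|\gamma|\le D$, $l\le J$, are linearly independent, and $Ee^{ia_l\epsilon}\ne0$ for all $l$.*

The alternatives in (iii) include $g(x)=x_1$ with normal errors, so those tests are non-trivial. The three cases are exhaustive.

**Remark 3.1.** The difficulty in (i) is that a test may choose its frequencies after seeing the design. Uncountably many linear relations must therefore be excluded at once. We use differential algebra to confine the relevant frequencies to a countable group that depends only on $G$.

### 3.2 General models

**Theorem 3.2.**

(i) *In model (1.1), let $G$ be real-analytic in $(u,w)\in\mathbb R^{1+p_2}$ and continuous in $\theta$. Suppose that, for some $\theta_0$ and almost every $w$, the function $G(\cdot,w,\theta_0)$ is neither a polynomial nor circular. Then every exact test is trivial, for every $n$.*

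(ii) *Let the regression function be $\lambda\mu^0_\vartheta(z)$, where $\lambda$ ranges over an open interval, $\vartheta$ ranges over a connected open set, and $\mu^0_\vartheta(z)$ is real-analytic in $(z,\vartheta)$. Then the model has the same exact tests as the linear span of $\{\mu^0_\vartheta\}$. If this span is infinite-dimensional, all exact tests are trivial.*

Part (ii) needs no index structure. It covers sums of exponentials and neural networks with an analytic activation, for example.

### 3.3 Power study

**Corollary 3.1.** *Fix $n$. In any of the cases of Theorems 3.1 and 3.2 in which all exact tests are trivial, the following statements hold.*

(i) *Every level-$\alpha$ test that is unbiased against the smooth alternatives $Y=g(Z)+\epsilon$ is trivial.*

(ii) *Suppose that a statistic $T$ and simulated values $T_1^*,\dots,T_m^*$ are exchangeable under $H_0$. Then the Monte Carlo $p$-value $\hat p=\{1+\sum_jI(T_j^*\ge T)\}/(m+1)$ satisfies $P(\hat p\le\alpha)\le\alpha$ under every alternative with a density.*

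(iii) *If tests $\phi_1,\phi_2,\dots$ satisfy $\sup_{H_0}|E\phi_l-\alpha|\to0$, then $E\phi_l\to\alpha$ under every alternative with a density.*

**Corollary 3.2.** *In model (1.2), let $G$ be real-analytic and neither a polynomial nor circular. A confidence set for $\theta$ whose coverage is always exactly $1-\alpha$ covers each false parameter value with probability $1-\alpha$ as well.*

**Remark 3.2.** Corollary 3.1(iii) shows that there is no closest useful approximation to the null distribution. If a resampling scheme is refined at a fixed sample size until its level error disappears, its power disappears too.

## 4 An exact Monte Carlo test of the structural dimension

We now restrict the design and leave the regression completely unspecified. Assume that
$$X=\gamma_0+\Gamma b(W)+U,\qquad U\sim N(0,\Sigma)\ \text{independent of }W. \tag{4.1}$$
Here $\gamma_0$, $\Gamma$, the positive definite matrix $\Sigma$ and the law of $W$ are unknown. The function $b$ is known and takes values in $\mathbb R^d$, and $b(W)$ has a finite non-singular covariance matrix. Jointly normal covariates correspond to $b(w)=w$.

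Let $q$ be the smallest rank of a matrix $B$ such that $Y$ and $X$ are independent given $(B^\top X,W)$. We test $q\le q_0$, where $q_0<p_1$. Model (1.1) implies $q\le1$ for every link. Existing procedures for $q$, such as those of Li (1991), Cook and Yin (2001) and Feng et al. (2013), are justified asymptotically.

Put $\ell=q_0+1+d$. Divide the sample into $N=\lfloor n/(2\ell)\rfloor\ge1$ groups, each consisting of $\ell$ pairs of observations. Let $\alpha(m+1)$ be a positive integer.

*Step* 1. Draw a $(q_0+1)\times p_1$ matrix $A$ with independent standard normal entries. For a pair $(x,w,y)$, $(x',w',y')$, form the vector and the mark
$$\big(A(x-x'),\ b(w)-b(w')\big)\in\mathbb R^\ell,\qquad c=(x+x',w,w',y,y').$$
In group $r$, let $D_r$ be the determinant of the $\ell$ vectors, and let $\mathbf c_r$ collect the $\ell$ marks. Compute
$$T_n=\frac1N\sum_{r,r'=1}^N D_rD_{r'}\exp\big(-\|\mathbf c_r-\mathbf c_{r'}\|^2/2\big).$$

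*Step* 2. Recompute $T_n$ a further $m$ times, each time multiplying the $D_r$ by independent random signs.

*Step* 3. Reject if $T_n$ is among the $\alpha(m+1)$ largest of the $m+1$ values, with ties broken at random.

**Theorem 4.1.** *Assume (4.1).*

(i) *If $q\le q_0$, the rejection probability is exactly $\alpha$, for all $n$ and $p_1$.*

(ii) *If $q>q_0$, the rejection probability tends to one.*

(iii) *Let $q_0=1$ and*
$$Y=G(\beta^\top X,W,\theta)+C_n\,g(X,W)+\epsilon,$$
*where $G$ is smooth in its first argument $u$, $Eg^2<\infty$, and the model with $C_n=0$ has $q=1$. Suppose that $g$ is not almost surely of the form*
$$g_0(\beta^\top X,W)+\gamma^\top X\,\partial_uG(\beta^\top X,W,\theta).$$
*If $C_n\to0$ and $\sqrt n\,C_n\to\infty$, the rejection probability tends to one.*

**Remark 4.1.** The functions excluded in (iii) are the tangent directions of the hypothesis $q\le1$: they change the link or rotate the index. The test is exact because, under the null hypothesis, some reflection of $X-X'$ preserves the law of the data. The reflection is unknown, but it always changes the sign of the determinant. The calibration is the sign-flip device of Zhu and Neuhaus (2000). The proof of (ii) uses Stein's identity, in the spirit of the Fourier method of Zhu and Zeng (2006).

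## 5 Examples

*Example* 1. A non-constant meromorphic function $G$ is not circular. Suppose that (1.3) holds with $a_1<\dots<a_J$. Where $\operatorname{Im}G>0$,
$$|P_1(u)|\le e^{-(a_2-a_1)\operatorname{Im}G(u)}\sum_{l>1}|P_l(u)|.$$
If $G$ has a pole $u_0$, this fails along points $u\to u_0$ with $\operatorname{Im}G\ge c/|u-u_0|$. If $G$ is entire, it fails along points $u\to\infty$ with $\operatorname{Im}G\ge c|u|$, which exist by the Borel–Carathéodory inequality. So Theorem 3.1(i) covers the exponential, logistic, probit, complementary log-log and sine links.

It also covers $\log(1+e^u)$. Continuing this function around $i\pi$ multiplies the terms of (1.3) by the distinct factors $e^{-2\pi a_l}$, which forces each term to vanish.

*Example* 2. Let $Y=\arctan(\beta^\top X)+\epsilon$ with scalar $X$. For every error law,
$$E\Big\{\det\big[\cos Y_j,\ \sin Y_j,\ X_j\cos Y_j,\ X_j\sin Y_j\big]_{j=1}^4\ \Big|\ X_1,\dots,X_4\Big\}=0.$$
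Indeed, the conditional mean is $|Ee^{i\epsilon}|^4$ times the same determinant at $Y_j=\arctan(\beta X_j)$. There the second column is $\beta$ times the third. In general dimension, $2p_1+2$ observations suffice. Thus the Cauchy link can be checked exactly, whereas the logistic and probit links cannot.

*Example* 3. Every exact test of $Y=(\beta^\top X)^2+\epsilon$ has power exactly $\alpha$ against $Y=a(X_1^2-X_2^2)+\epsilon$, for all $a$ and $n$.

*Example* 4. For the exponential, logistic and sine links in (1.2), even knowing that $\epsilon\sim N(0,1)$ does not help. These links are meromorphic with a period $\omega\in\mathbb C$. Let $\phi$ be exact and symmetric, and fix $\theta$.

For almost every design, the conditional power minus $\alpha$ is an entire function $\Psi$ of the vector of single-index means, and it vanishes on the model. Writing $s_j$ for the first coordinate of $x_j$, we obtain $\Psi(G(s_1t),\dots,G(s_nt))=0$ for complex $t$ off a discrete set. The $s_j$ are almost always rationally independent. Taking $t\in\omega\mathbb R$, Kronecker's theorem shows that $\Psi$ vanishes on a product of arcs. Hence $\Psi\equiv0$ and the test is trivial.

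## 6 Discussions

With an unknown continuous design, exact inference is essentially confined to linear models, the circular links being the only exception in (1.2). Some approximation or some conservativeness is therefore unavoidable when a typical nonlinear model is checked. With a normal design, the dimension reduction part of the hypothesis can still be checked exactly.

The results have limits. They do not exclude conservative tests, and they give no rate at which the level error of a powerful test must decay with $n$. Replicated design points permit exact permutation tests, so the density assumption matters. The classification is complete for (1.2), while Theorem 3.2 gives only sufficient conditions for (1.1). We have not classified non-analytic links, nor decided whether the link itself can be checked exactly under (4.1). Finally, the test of Section 4 uses disjoint groups, and no claim is made about its efficiency.

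## Appendix

### A.1 Proof of Theorem 2.1

Permutations $\pi$ act on $\mathbb R^n$ by permuting coordinates. For $\psi\in L^\infty(\mathbb R^n)$, put
$$S_\mu\psi(e)=\sum_\pi\psi(\mu+\pi e).$$

**Lemma A.1.** *Let $M$ be free. If $S_\mu\psi=0$ for all $\mu\in M$, then $S_\nu\psi=0$ for every $\nu$ in the affine hull of $M$.*

*Proof.* Write $\psi_\pi=\psi\circ\pi$. As tempered distributions in $\xi$,
$$\widehat{S_\mu\psi}=\sum_\pi e^{i\langle\pi\xi,\mu\rangle}\,\widehat{\psi_\pi}. \tag{A.1}$$
Let $L$ be the linear span of $M-M$. Let $\mathcal E$ be the finite family of all intersections of the subspaces $\{\xi:\pi\xi-\pi'\xi\perp L\}$. It contains $\mathbb R^n$. Let $E(\xi)$ be the smallest member of $\mathcal E$ that contains $\xi$.

Suppose that $f=S_\nu\psi\ne0$. Choose $\xi^0\in\operatorname{supp}\hat f$ for which $E=E(\xi^0)$ has maximal dimension. For $\xi$ near $\xi^0$, every member of $\mathcal E$ that contains $\xi$ also contains $\xi^0$, so $E(\xi)\supset E$. By maximality, $\operatorname{supp}\hat f$ is contained in $E$ near $\xi^0$.

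Let $\pi_1\xi^0,\dots,\pi_r\xi^0$ represent the distinct classes of the vectors $\pi\xi^0$ modulo $L^\perp$. Since $M$ is free, there are $\mu_1,\dots,\mu_r\in M$ for which the matrix $(e^{i\langle\pi_h\xi^0,\mu_l\rangle})_{h,l}$ is invertible. Hence there are smooth functions $b_l$ near $\xi^0$ such that
$$e^{i\langle\pi\xi,\nu\rangle}=\sum_{l=1}^rb_l(\xi)\,e^{i\langle\pi\xi,\mu_l\rangle} \tag{A.2}$$
for $\pi=\pi_1,\dots,\pi_r$.

For any other $\pi$, there is an $h$ with $\pi\xi-\pi_h\xi\perp L$ for all $\xi\in E$. The function $\langle\pi\xi-\pi_h\xi,\cdot\rangle$ is then constant on the affine hull of $M$. So (A.2) holds for every $\pi$ when $\xi\in E$ is near $\xi^0$.

Take $\chi\in C_c^\infty$ with small support and $\chi(\xi^0)=1$. Let $\rho_\pi$ be $\chi$ times the difference of the two sides of (A.2). Then $\rho_\pi\in C_c^\infty$ vanishes on $E$. By (A.1) and $S_{\mu_l}\psi=0$,
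$$\chi\hat f=\sum_\pi\rho_\pi\widehat{\psi_\pi}.$$
If $E=\mathbb R^n$, the right side is zero.

Otherwise write $\xi=(\xi',\xi'')\in E\oplus E^\perp$, and take $\kappa\in C_c^\infty(E^\perp)$ equal to one near the origin. Multiplication by $\kappa(R\xi'')$ leaves $\chi\hat f$ unchanged. The $L^1$ norm of an inverse Fourier transform is invariant under invertible linear changes of variable. It is therefore the same for $\kappa(R\xi'')\rho_\pi(\xi',\xi'')$ as for $\kappa(\xi'')\rho_\pi(\xi',\xi''/R)$. As $R\to\infty$, the latter function keeps a fixed compact support and tends to zero with all its derivatives. So this norm tends to zero.

Since each $\psi_\pi$ is bounded, it follows that $\chi\hat f=0$. This contradicts $\xi^0\in\operatorname{supp}\hat f$. ∎

Now let $\phi$ be exact. Averaging over the order of the observations changes no expectation, so assume that $\phi$ is symmetric. Put $\psi_z(y)=\phi(z,y)-\alpha$. For all densities $f_Z$ and $f_\epsilon$,
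$$\iint\psi_z(\mu_\vartheta(z)+e)\prod_jf_Z(z_j)f_\epsilon(e_j)\,dz\,de=0.$$

We use the classical argument for completeness of order statistics. Replace each density by a mixture of $n$ arbitrary densities, and extract the coefficient of the product of all the mixing weights. This shows that the integrand $\psi_z(\mu_\vartheta(z)+e)$, symmetrised separately in $z$ and in $e$, vanishes almost everywhere. By the symmetry of $\phi$, this means that $S_{\mu_\vartheta(z)}\psi_z=0$ for almost every $z$.

Apply this to a countable dense set of parameters, and use the weak* continuity of translations. For almost every $z$, we obtain $S_\mu\psi_z=0$ for all $\mu\in M_z$.

Let $g$ be an affine combination of the $\mu_\vartheta$. Lemma A.1 gives $S_{g(z)}\psi_z=0$ for almost every $z$, and integration proves (i). In case (ii), $S_\nu\psi_z=0$ for all $\nu\in\mathbb R^n$. Integrating against $\prod_jf_\epsilon(e_j)$, with $f_\epsilon$ an approximate identity, gives $\psi_z=0$ almost everywhere. The sets of $z$ on which these conclusions fail are measurable, so the last sentence of the theorem follows from Fubini's theorem. ∎

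### A.2 Linear independence of exponentials

We work in the field $\mathbb C((t))$ of formal Laurent series, with derivation $d/dt$ and constants $\mathbb C$. Put $k=\mathbb C(t)$. For $s\ne0$, the dilation $\sigma_sf(t)=f(st)$ preserves $k$ and maps differential subfields to differential subfields.

Subfields containing $k$ are called *disjoint* if multiplication embeds their tensor product over $k$ into $\mathbb C((t))$. This is the usual linear disjointness.

**Lemma A.2.** *Let $L_1,\dots,L_n\subset\mathbb C((t))$ be countably generated fields over $k$. For almost every $s\in\mathbb R^n$, the fields $\sigma_{s_1}L_1,\dots,\sigma_{s_n}L_n$ are disjoint.*

*Proof.* Let $h_1,\dots,h_r$ be linearly independent over $k$, and let $V\subset\mathbb C((t))$ be a finite-dimensional complex vector space. We claim that, for all but finitely many $s$, a relation $\sum_lf_l\,\sigma_sh_l=0$ with $f_l\in V$ forces all $f_l=0$.

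Choose a basis $v_j=t^{d_j}+(\text{higher terms})$ of $V$ with distinct orders $d_j$. After applying $\sigma_{1/s}$, the claim says that the series
$$s^{d_j}v_j(t/s)\,h_l(t)$$
are linearly independent over $\mathbb C$. Their Laurent coefficients are polynomials in $1/s$. At $1/s=0$ the series become $t^{d_j}h_l(t)$, which are independent. So some maximal minor of the coefficient matrix is a non-zero polynomial in $1/s$, and the claim follows.

Each $L_j$ is the fraction field of a $k$-algebra with a countable basis $\{h_{jl}\}$. Disjointness passes to fraction fields. It therefore suffices that the series $t^a\prod_j\sigma_{s_j}h_{jl_j}$, $a\ge0$, are linearly independent over $\mathbb C$. This fails on a Borel set of $s$.

Suppose that the independence holds for the first $n-1$ factors at $(s_1,\dots,s_{n-1})$. Apply the claim to the countably many spaces $V$ spanned by finitely many of their products. Only countably many values of $s_n$ are excluded. Induction and Fubini's theorem finish the proof. ∎

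The next lemma is standard.

**Lemma A.3.** *Let $K\supset\mathbb C$ be a differential subfield. Let $e_1,\dots,e_r$ be non-zero series with $e_l'/e_l\in K$ and $e_l/e_h\notin K$ for $l\ne h$. Then they are linearly independent over $K$.*

*Proof.* After relabelling, write a shortest relation as $1+\sum_{l\ge2}b_le_l/e_1=0$ with $b_l\in K\setminus\{0\}$. Differentiation gives a shorter relation, whose terms must all vanish. So $b_2e_2/e_1$ is a non-zero constant, which is a contradiction. ∎

We use two results of Rosenlicht (1976, Theorem 1 and Proposition 4), which build on Ax (1971). Let $F\subset E$ be differential fields, both with constant field $\mathbb C$, and let $\mathrm d$ denote the Kähler differential of $E$ over $F$.

- **(R1)** Suppose that $u_l'/u_l+v_l'\in F$ for $l=1,\dots,r$, where $u_l,v_l\in E$, and that $E/F$ has transcendence degree less than $r$. Then the forms $\mathrm du_l/u_l+\mathrm dv_l$ are linearly dependent over $\mathbb C$.
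- **(R2)** If $\sum_hb_h\,\mathrm du_h/u_h+\mathrm dv=0$, and the $b_h\in\mathbb C$ are linearly independent over $\mathbb Q$, then every $u_h$ is algebraic over $F$.

**Lemma A.4.** *Let $G$ be analytic at the origin, with $G'$ transcendental over $k$, and put $K_G=k(G,G',G'',\dots)$. For a differential field $F\supset k$ disjoint from $K_G$, define the group*
$$\Lambda(F)=\{a\in\mathbb R:\ e'/e-iaG'\in F\ \text{ for some non-zero } e\in K_GF\}.$$
*Its rank over $\mathbb Q$ is bounded by a finite number that depends only on $G$.*

*Proof.* Suppose first that $K_G/k$ has infinite transcendence degree. Then $G,G',\dots$ are algebraically independent over $k$, and hence over $F$. Let $e\in F(G,\dots,G^{(r)})$ satisfy $e'=(iaG'+f)e$ with $f\in F$. If $r\ge1$, comparing coefficients of $G^{(r+1)}$ gives $\partial e/\partial G^{(r)}=0$. So we may take $r=0$. Comparing coefficients of $G'$ then gives $\partial e/\partial G=iae$. A non-zero rational function satisfies this only if $a=0$. Thus $\Lambda(F)=\{0\}$.

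Now suppose that the transcendence degree is finite, and let $r$ exceed it. Assume that $a_1,\dots,a_r\in\Lambda(F)$ are independent over $\mathbb Q$, with corresponding elements $e_l$. By (R1),
$$\sum_lc_l\,(\mathrm de_l/e_l-ia_l\,\mathrm dG)=0$$
for some $c_l\in\mathbb C$, not all zero. Write $c_l=\sum_hn_{lh}b_h$, with integers $n_{lh}$ and with the $b_h$ independent over $\mathbb Q$. By (R2), each $u_h=\prod_le_l^{n_{lh}}$ is algebraic over $F$.

For some $h$, the number $a=\sum_ln_{lh}a_l$ is non-zero. Since $u_h'/u_h-iaG'\in F$, the series $G'$ is algebraic over $F$. By disjointness it is algebraic over $k$, a contradiction. ∎

**Proposition A.1.** *Let $G_1,\dots,G_n$ be analytic at the origin, and let none of them be a polynomial. Suppose that their derivatives are either all algebraic or all transcendental over $k$. Put*
$$E_\eta(t)=\exp\Big\{i\sum_j\eta_jG_j(s_jt)\Big\},\qquad\eta\in\mathbb R^n.$$
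*There is a countable group $\Lambda=\Lambda_1\times\dots\times\Lambda_n\subset\mathbb R^n$ such that the following hold for almost every $s\in\mathbb R^n$.*

(a) *In any finite relation $\sum_\eta c_\eta E_\eta=0$ with complex coefficients, the sum over each coset of $\Lambda$ vanishes separately.*

(b) *If no $G_j$ is circular, the $E_\eta$ are linearly independent over $\mathbb C$.*

*Proof.* *Step 1: the groups.* In the transcendental case, put $K_j=K_{G_j}$. Among the countably generated differential fields $F\supset k$ disjoint from $K_j$, choose $F_j$ so that $\Lambda(F_j)$ has maximal rank. This is possible by Lemma A.4. Let $\Lambda_j$ be the rational span of $\Lambda(F_j)$. By maximality,
$$\Lambda(F)\subset\Lambda_j\quad\text{for every such field }F\supset F_j. \tag{A.3}$$

In the algebraic case, put $K_j=k(G_j')$ and $F_j=k$. Consider the algebraic differentials $G_j'\,dt$ and $(f_1-f_2)\,dt$, where $f_1,f_2$ are conjugates of $G_j'$ over $k$. Let $\Lambda_j$ consist of the real numbers in the rational span of the numbers $1/(i\rho)$, where $\rho$ runs through the non-zero residues of these differentials.

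In both cases $\Lambda_j$ is countable. Let $L_j$ be the field generated by $K_j$, $F_j$ and the series $e^{iaG_j}$, $a\in\Lambda_j$.

*Step 2: the design.* By Lemma A.2, we may assume that the fields $\sigma_{s_j}L_j$ are disjoint. In the algebraic case, we also assume that the algebraic functions $G_j'(s_jt)$ have no poles or branch points in common, apart from $0$ and $\infty$. This excludes finitely many hyperplanes. Let $K$ be the differential field generated by the $\sigma_{s_j}K_j$.

*Step 3: if $E_a\in K$, then $a\in\Lambda$.* Fix $j$.

In the transcendental case, let $F$ be generated over $k$ by the fields $\sigma_{s_l/s_j}K_l$, $l\ne j$. It is disjoint from $L_j$. Since $K_j$ and $F_j$ are disjoint subfields of $L_j$, the field $F_jF$ is disjoint from $K_j$. The series $e=\sigma_{1/s_j}E_a$ lies in $K_jF$ and satisfies $e'/e-ia_jG_j'\in F$. By (A.3), $a_j\in\Lambda_j$.

In the algebraic case, assume that $a_j\ne0$. The function $E_a$ is algebraic, and
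$$dE_a/E_a=\sum_lia_l\,d\{G_l(s_lt)\}.$$
The logarithmic differential of a non-constant algebraic function has poles. They are all simple, with non-zero integer residues. There are two possibilities.

- If $G_j'$ is rational, it has a pole $c\ne0$, because it is analytic at the origin and is not a polynomial. Above $c/s_j$, only the $j$th term on the right is singular. Hence $ia_j\rho$ is a non-zero rational number, where $\rho$ is the residue of $G_j'\,dt$ at $c$.
- If $G_j'$ is not rational, disjointness gives a $k$-embedding $\tau$ of $K$ that moves $G_j'(s_jt)$ and fixes the other generators. Such an embedding commutes with differentiation. Put $u=E_a/\tau E_a$. Then $du/u$ is $ia_j$ times a dilate of $(f_1-f_2)\,dt$, for two distinct conjugates of $G_j'$. So $u$ is not constant, and at a zero of $u$ we again find that some $ia_j\rho$ is a non-zero rational number.

In both cases $a_j\in\Lambda_j$.

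*Step 4: conclusion.* Each $E_\eta'/E_\eta$ lies in $K$. Group the terms of a relation according to whether their ratios lie in $K$. By Lemma A.3, each group sums to zero. By Step 3, each group is contained in a coset of $\Lambda$. This proves (a).

For (b), divide the sum over a coset by one of its exponentials. This gives
$$\sum_{a\in\Lambda}c_a\prod_j\sigma_{s_j}e^{ia_jG_j}=0.$$
As $G_j$ is not circular, the elements $e^{iaG_j}$, $a\in\Lambda_j$, of $L_j$ are linearly independent over $k$. By disjointness the products are independent too, so all $c_a=0$. ∎

### A.3 Proofs for Section 3

**Proof of Theorem 3.1(i).** A linear relation among exponentials on $M_z$ extends analytically to all $(\beta,\theta)$. Take $\beta=(t,0,\dots,0)$, and let $s_j$ be the first coordinate of $x_j$. If $G$ is not circular, fix $\theta$ and apply Proposition A.1(b) with all $G_j=G$. It shows that $M_z$ is totally free for almost every $z$.

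If $p_2\ge1$, take also $\theta=(r,0,\dots,0)$, and let $\omega\in\mathbb R^n$ collect the first coordinates of the $w_j$. The relation becomes
$$\sum_\eta c_\eta E_\eta(t)\,e^{ir\langle\eta,\omega\rangle}=0.$$
It splits according to the value of $\langle\eta,\omega\rangle$. By Proposition A.1(a), it splits further according to the coset of $\Lambda$. Since $\Lambda$ is countable, almost every $\omega$ is orthogonal to no non-zero element of $\Lambda$. Each part then has a single term, so all $c_\eta=0$. Again $M_z$ is totally free, and Theorem 2.1(ii) applies. ∎

**Proof of Theorem 3.1(ii).** The functions $\langle\eta,\mu_\vartheta(z)\rangle$ are polynomials in $\vartheta$. Given finitely many of them with non-constant differences, restrict to a line on which the differences remain non-constant. The exponential of a non-constant polynomial is not rational. So Lemma A.3 with $K=k$ shows that $M_z$ is free.

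The affine hull of the model does not change when $(\beta,\theta)$ is allowed to range over the whole space. The powers $(\beta^\top x)^j$ span the homogeneous polynomials of degree $j$. Hence this hull, together with the implicit intercept, is the stated linear model. Theorem 2.1(i) gives the first assertion.

For existence, let the linear model have dimension $N_0$, including the constant, and use $N_0+1$ observations. Let $g_0$ be a monomial outside the model. For almost every $z$, there is a unique vector $v$ that is orthogonal to all the regressors and has $\langle v,g_0(z)\rangle=1$. Since $v$ is orthogonal to the constant, we can write $v=\xi-\pi\xi$, where $\pi$ is the cyclic shift and $\xi$ sums to zero. Put
$$H=\tfrac12\big(e^{i\langle\xi,y\rangle}-e^{i\langle\pi\xi,y\rangle}\big).$$
Under a regression function $g$, its conditional mean is
$$\tfrac12\Big\{\prod_jEe^{i\xi_j\epsilon}\Big\}\,e^{i\langle\pi\xi,g(z)\rangle}\big(e^{i\langle v,g(z)\rangle}-1\big).$$
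This is zero under $H_0$, and non-zero for $g=g_0$ with normal errors. For a suitable function $h(z)$ of modulus one, the test $\alpha+\min(\alpha,1-\alpha)\operatorname{Re}(hH)$ is exact and non-trivial. ∎

**Proof of Theorem 3.1(iii).** Let $V(x,y)\in\mathbb C^{N_0}$ have the components $x^\gamma e^{ia_ly}$, $|\gamma|\le D$, $l\le J$. For a group of $N_0$ observations, put
$$H=\frac{\det[V(X_j,Y_j)]_{j\le N_0}}{N_0!\,\prod_j(1+\|X_j\|)^D},\qquad |H|\le1.$$
The observations are independent, so under $Y=g(X)+\epsilon$ the conditional mean of the numerator is
$$\prod_l\big(Ee^{ia_l\epsilon}\big)^{N_0/J}\ \det[V(X_j,g(X_j))]_{j\le N_0}.$$
For $g(x)=G(\beta^\top x)$ with $\beta\ne0$, relation (1.3) makes the last determinant vanish. By continuity it also vanishes for $\beta=0$. Under the stated alternatives, the conditional mean is non-zero with positive probability.

Let $h_1,h_2,\dots$ be weak*-dense in the complex unit ball of $L^\infty(\mathbb R^{N_0p_1})$. Split the sample into disjoint groups. On half of them, choose the $j\le n$ that maximises the average of $\operatorname{Re}(h_jH)$. For each remaining group, toss a coin with success probability $\{1+\operatorname{Re}(h_jH)\}/2$, a device also used by Gossner and Schlag (2013).

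Under $H_0$ the coins are independent and fair, so the randomised one-sided binomial test is exact. Under the alternative, $\sup_jE\operatorname{Re}(h_jH)>0$. By Hoeffding's inequality, with probability tending to one the selected coins have a bias bounded below by a positive constant. The power therefore tends to one. ∎

**Proof of Theorem 3.2.** (i) Restrict the model to $\theta=\theta_0$. Consider the set of $w$ for which $\partial_uG(\cdot,w,\theta_0)$ satisfies an algebraic equation of a given degree. It is the common zero set of minors of Taylor coefficients, which are analytic in $w$. So it is either everything or a null set.

Thus, for almost every $(w_1,\dots,w_n)$, Proposition A.1(b) applies to $G_j=G(\cdot,w_j,\theta_0)$. As before, $M_z$ is then totally free for almost every $(x_1,\dots,x_n)$, and Theorem 2.1(ii) applies.

(ii) Suppose that no difference $\langle\eta_l-\eta_h,\cdot\rangle$ is constant on $M_z$. By analyticity, there is a $\vartheta$ at which the numbers $\langle\eta_l,\mu^0_\vartheta(z)\rangle$ are all distinct. The corresponding exponentials are linearly independent as functions of $\lambda$, so $M_z$ is free. The affine hull of the model is its linear span.

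If the span is infinite-dimensional, choose $n$ linearly independent members. Their determinant at $z$ is analytic and not identically zero, so $M_z$ spans $\mathbb R^n$ for almost every $z$. Theorem 2.1 gives both assertions. ∎

**Proof of the corollaries.** For Corollary 3.1(i), take a null law with an everywhere positive covariate density, and add $\delta$ times a smooth bump to its regression function. The result is not analytic, so it is an alternative. It converges to the null law in total variation as $\delta\to0$. Unbiasedness forces $E\phi=\alpha$ at such null laws, and these are dense in $H_0$. So the test is exact, and hence trivial.

For (ii), the rank of $T$, with ties broken at random, is uniform under $H_0$. Rejecting for the $j$ highest ranks is an exact test at level $j/(m+1)$. The rank is therefore uniform under every alternative, and $\hat p$ is at least the $p$-value based on this rank.

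For (iii), the set of tests is weak* sequentially compact in $L^\infty$. Every limit point of $(\phi_l)$ is exact, and hence trivial.

For Corollary 3.2, rejecting when the set misses $\theta_0$ is an exact test of the submodel $\theta=\theta_0$. Theorem 3.2(i) applies to this submodel. ∎

### A.4 Proof of Theorem 4.1

For one pair of observations, put $\zeta=U-U'$ and $\Delta=b(W)-b(W')$, and let $C$ be the mark. Since $X-X'=\Gamma\Delta+\zeta$, elementary operations show that $D_r$ is also the determinant of the vectors $(A\zeta,\Delta)$. By normality, $\zeta$ is independent of $(U+U',W,W')$. We argue conditionally on $A$, which has full rank almost surely.

**Part (i).** Let $B$ have rank $q$ and satisfy the conditional independence. For a non-zero $v$ with $B^\top\Sigma v=0$, put
$$R=I-2\,\Sigma vv^\top/(v^\top\Sigma v).$$
Then $R\Sigma R^\top=\Sigma$ and $B^\top R=B^\top$. The conditional law of $(Y,Y')$ given the covariates depends on $\zeta$ only through $B^\top\zeta$. Hence
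$$(R\zeta,C)\overset d=(\zeta,C). \tag{A.4}$$

If $q\le q_0$, there is a non-zero $a\in\mathbb R^{q_0+1}$ with $B^\top\Sigma A^\top a=0$. For $v=A^\top a$ we have $AR=R_0A$, where
$$R_0=I-2A\Sigma A^\top aa^\top/(v^\top\Sigma v),\qquad \det R_0=-1.$$
Applying (A.4) to all the pairs in a group gives $(D_r,\mathbf c_r)\overset d=(-D_r,\mathbf c_r)$. The groups are independent, so the $m+1$ statistics are exchangeable. This proves (i).

**Part (ii).** Put $\mathcal V=\{v:E(v^\top\zeta\mid C)=0\}$. Since $v^\top R=-v^\top$, (A.4) shows that $\mathcal V\supset\{v:B^\top\Sigma v=0\}$. We prove that equality holds.

Let $\varphi_\Sigma$ be the density of $U$. For $f\in L^2(\varphi_\Sigma)$, direct calculation gives
$$E\big[v^\top\zeta\,e^{i\omega^\top(U+U')}f(U)\big]=-e^{-\omega^\top\Sigma\omega/2}\int f(x)\,\partial_{\Sigma v}\big\{e^{i\omega^\top x}\varphi_\Sigma(x)\big\}\,dx. \tag{A.5}$$
Up to the non-zero factor in front, this is the Fourier transform of the distribution $\varphi_\Sigma\,\partial_{\Sigma v}f$.

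Let $v\in\mathcal V$, and take $f(U)=E\{h(Y,W)\mid U\}$ with $h$ bounded. The variable $U+U'$ is a function of $C$, so the left side of (A.5) vanishes for all $\omega$. Thus $\partial_{\Sigma v}f=0$.

It follows that $(Y,W)$ is independent of $U$ given $B_1^\top U$, where $B_1$ spans $(\Sigma\mathcal V)^\perp$. Hence $Y$ is independent of $X$ given $(B_1^\top X,W)$. So $\mathcal V$ has codimension at least $q$, which proves the equality.

Next, suppose that $a^\top A\,E(\zeta\mid C)+c^\top\Delta=0$ almost surely. Conditioning on $(W,W')$ gives $c^\top\Delta=0$, so $c=0$ and $A^\top a\in\mathcal V$. If $q>q_0$, the row space of $A$ almost surely meets $\mathcal V$ only at zero. The $\ell$ components of
$$\Phi(t)=E\big[(A\zeta,\Delta)\,e^{i\langle t,C\rangle}\big]$$
are then linearly independent functions of $t$. So the continuous function
$$\Xi(t_1,\dots,t_\ell)=E\big[D_1e^{i\langle(t_1,\dots,t_\ell),\mathbf c_1\rangle}\big]=\det[\Phi(t_1),\dots,\Phi(t_\ell)]$$
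is not identically zero.

With the $L^2$ norm of the standard normal measure,
$$T_n=N^{-1}\Big\|\sum_rD_re^{i\langle\cdot,\mathbf c_r\rangle}\Big\|^2.$$
The moment $ED_1^2$ is finite and does not depend on the law of $Y$. Hence $T_n^{1/2}\ge\sqrt N\|\Xi\|-O_P(1)$, while each sign-flipped statistic has mean $ED_1^2$. The power thus tends to one whenever $N\|\Xi\|^2\to\infty$. This proves (ii).

**Part (iii).** Write $\delta$ for $C_n$, and use it as a subscript. At $\delta=0$ we have $\mathcal V=(\Sigma\beta)^\perp$. The row space of $A$ meets this hyperplane in a uniformly distributed line, spanned by $v=A^\top a$, say. By the preceding argument, $(a,0)^\top\Phi_0=0$ is the only linear relation among the components of $\Phi_0$.

Put $Q_\delta(t)=E_\delta[\zeta e^{i\langle t,C\rangle}]$. It is differentiable at $\delta=0$, with a derivative $\dot Q$ that is continuous in $t$. Change basis so that the first component of $\Phi_\delta$ is $v^\top Q_\delta$. Then $\Xi_\delta/\delta$ converges pointwise to a continuous determinant. This limit vanishes identically only if $v^\top\dot Q$ is a linear combination of the components of $\Phi_0$.

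Suppose that it is. Frequencies $t$ that involve only $(W,W')$ give $Q_\delta(t)=0$ for all $\delta$, so the combination does not involve $\Delta$. Thus $v^\top\dot Q=c^\top Q_0$ for some $c\in\mathbb C^{p_1}$.

Take frequency zero for $Y'$, and for $Y$ a frequency $\tau\ne0$ with $Ee^{i\tau\epsilon}\ne0$. By Fourier uniqueness, the identity holds conditionally on $(W,W')$. Then (A.5) gives, for almost every $w$ and as distributions in $x$,
$$\partial_{\Sigma v}\big(i\tau g\,e^{i\tau G}\big)=\partial_{\Sigma c}\,e^{i\tau G}.$$
Since $\beta^\top\Sigma v=0$, this says that $\partial_{\Sigma v}g$ is a constant multiple of $\partial_uG$.

The directions in $\beta^\perp$ along which the derivative of $g$ is such a multiple form a linear subspace. If this subspace were all of $\beta^\perp$, then $g-\gamma^\top x\,\partial_uG$ would depend only on $(\beta^\top x,w)$ for some $\gamma$, which is excluded. So the subspace is proper, and it almost surely misses $\Sigma v$.

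For almost every $A$, the limit of $\Xi_\delta/\delta$ is therefore not identically zero. Fatou's lemma gives $\liminf_{\delta\to0}\|\Xi_\delta\|/|\delta|>0$. Hence $N\|\Xi_{C_n}\|^2\to\infty$, and the power tends to one. ∎

## References

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics*, **93**, 252–268.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *The Annals of Mathematical Statistics*, **27**, 1115–1122.

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *The Annals of Statistics*, **50**, 2514–2544.

Chiaromonte, F., Cook, R. D. and Li, B. (2002). Sufficient dimension reduction in regressions with categorical predictors. *The Annals of Statistics*, **30**, 475–497.

Cook, R. D. and Yin, X. (2001). Dimension reduction and visualization in discriminant analysis. *Australian & New Zealand Journal of Statistics*, **43**, 147–199.

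Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters: a general approach to finite-sample inference and nonstandard asymptotics. *Journal of Econometrics*, **133**, 443–477.

Dutz, D. and Zhang, X. (2026). Limitations of randomization tests in finite samples. Preprint.

Feng, Z., Wen, X., Yu, Z. and Zhu, L. X. (2013). On partial sufficient dimension reduction with applications to partially linear multi-index models. *Journal of the American Statistical Association*, **108**, 237–246.

Gossner, O. and Schlag, K. H. (2013). Finite-sample exact tests for linear regressions with bounded dependent variables. *Journal of Econometrics*, **177**, 75–84.

Guo, X., Wang, T. and Zhu, L. X. (2016). Model checking for parametric single-index models: a dimension reduction model-adaptive approach. *Journal of the Royal Statistical Society: Series B*, **78**, 1013–1035.

Lei, L. and Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika*, **108**, 397–412.

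Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, **86**, 316–327.

Li, L., Zhu, X. and Zhu, L. X. (2023). Adaptive-to-model hybrid of tests for regressions. *Journal of the American Statistical Association*, **118**, 514–523.

Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society, Providence.

Mattner, L. (1993). Some incomplete but boundedly complete location families. *The Annals of Statistics*, **21**, 2158–2162.

Mattner, L. (1996). Complete order statistics in parametric models. *The Annals of Statistics*, **24**, 1265–1282.

Messig, M. A. and Strawderman, W. E. (1993). Minimal sufficiency and completeness for dichotomous quantal response models. *The Annals of Statistics*, **21**, 2149–2157.

Rosenlicht, M. (1976). On Liouville's theory of elementary functions. *Pacific Journal of Mathematics*, **65**, 485–492.

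Rudin, W. (1962). *Fourier Analysis on Groups*. Interscience, New York.

Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *The Annals of Statistics*, **48**, 1514–1538.

Stute, W., González-Manteiga, W. and Presedo-Quindimil, M. (1998). Bootstrap approximations in model checks for regression. *Journal of the American Statistical Association*, **93**, 141–149.

Tan, F. and Zhu, L. X. (2019). Adaptive-to-model checking for regressions with diverging number of predictors. *The Annals of Statistics*, **47**, 1960–1994.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *The Annals of Mathematical Statistics*, **29**, 1028–1045.

Zhu, L. X. and Neuhaus, G. (2000). Nonparametric Monte Carlo tests for multivariate distributions. *Biometrika*, **87**, 919–928.

Zhu, X., Guo, X. and Zhu, L. X. (2015). An adaptive-to-model test for partially parametric single-index models. arXiv:1510.07144.

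Zhu, Y. and Zeng, P. (2006). Fourier methods for estimating the central subspace and the central mean subspace in regression. *Journal of the American Statistical Association*, **101**, 1638–1651.
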